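# Subquadratic Bound Consistency for Count Variables, and Single-Source Connectivity in Unweighted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Monte Carlo algorithm that computes the exact bounds of all count variables of a *global cardinality constraint*. The count variables have interval domains and the assignment variables have arbitrary, explicitly listed domains. The algorithm runs in time $O(m^{1.835})$, where $m$ is the size of the input. We show that this task is equivalent, up to one maximum flow computation, to finding the edge connectivity from one node to every other node of an unweighted directed graph. We solve that problem, and its version for node connectivity, within the same bound. To our knowledge, no algorithm with running time $O(m^{2-\varepsilon})$ was known for any of the three problems.

**Keywords**

Constraint programming, GCC, count variables, directed connectivity, sparse linear systems.

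## 1 Introduction

A *Global Cardinality Constraint* (GCC) relates assignment variables $x_1,\dots,x_n$ to count variables $c_1,\dots,c_{n'}$. Each $x_j$ has a domain $D_j\subseteq\{1,\dots,n'\}$ and each $c_i$ has an interval $E_i=[L_i,U_i]$ of nonnegative integers. A *solution* gives every variable a value from its domain so that exactly $c_i$ assignment variables take the value $i$. The input size is $m=n'+\sum_j|D_j|$. To achieve *arc consistency* for $x_j$ is to find the values that it takes in some solution. To achieve *bound consistency* for $c_i$ is to find its smallest and largest value over all solutions.

Régin [24] achieves arc consistency for the assignment variables with one flow and one computation of strongly connected components (SCCs). With current flow algorithms [6, 7] this takes time $m^{1+o(1)}$. Katriel and Thiel [15] were the first to achieve bound consistency for the count variables. Their algorithm is linear after sorting, but it needs every $D_j$ to be an interval. For arbitrary $D_j$, Quimper, López-Ortiz, van Beek and Golynski [23] obtain time $O(n^2n'+n^{2.66})$. One can also compute two flows per value, in time $n'm^{1+o(1)}$. In the worst case, both bounds are at least quadratic in $m$.

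Behind this lies a basic graph problem. In *single-source edge connectivity* we are given a directed graph and a node $s$. For every other node $v$ we want the maximum number $\lambda(s,v)$ of edge-disjoint paths from $s$ to $v$. The problem can be solved in almost linear time for undirected graphs [2] and for planar directed graphs [19].

Cheung, Lau and Leung [8] reduce the general case to a sparse linear system over a finite field. For acyclic graphs the system is triangular and can be solved quickly. Otherwise the standard sparse solver [27] takes quadratic time. Other work treats small connectivities, either between all pairs [1, 3] or just above the global minimum [13]. For general sparse graphs, we know of no earlier algorithm that beats one flow per node by a polynomial factor. If edges may have capacities as large as the number of nodes, Krauthgamer and Trabelsi [17] show that such an algorithm would give an exponential speedup for MAX-CNF-SAT.

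In this paper we break the quadratic bound for the count variables and for graphs without capacities. Let $\tau\in[6,7]$ be a constant such that a $k^3\times k^3$ matrix can be multiplied by a $k^3\times k$ matrix with $O(k^\tau)$ operations. Schoolbook multiplication gives $\tau=7$, and fast multiplication gives $\tau=6.04$.

**Theorem 1** *Consider a GCC of size $m$ with explicitly listed assignment domains and interval count domains. Bound consistency for all count variables and arc consistency for all assignment variables can be achieved, with high probability, in time $m^{2-1/\tau+o(1)}$.*

**Theorem 2** *Consider a directed multigraph without capacities that has $m$ nodes and edges in total, and a node $s$. With high probability one can compute*

*(a) all values $\lambda(s,v)$ in time $m^{2-1/\tau+o(1)}$;*

*(b) all values $\min(k,\lambda(s,v))$, for any given $k\ge1$, in time $k^{4/3}m^{5/3+o(1)}$.*

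*In simple directed graphs, the same bounds hold for the numbers of internally node-disjoint paths.*

The first bound is $O(m^{1.835})$ with fast multiplication and $m^{13/7+o(1)}$ without it. The gain is on sparse instances, which are the worst case for repeated flows. When there are fewer than about $m^{5/6}$ values or nodes, repeated flows remain faster.

We start from the linear system of [8], which goes back to Mason [22], but we never solve it exactly. We mark a set of nodes whose removal leaves only small SCCs. This set may be large, but every flow of small value can be rerouted, without losing any value, so that it visits few marked nodes (Section 3). We multiply the equations of the marked nodes by an indeterminate $t$. A few terms of the solution, expanded as a power series in $t$, then determine all small connectivities (Section 4). Each term requires only solving systems on small pieces of the graph. These pieces are the same for all terms, so it pays to preprocess them (Section 5).

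Several ingredients have earlier sources. Bernstein, Blikstad, Saranurak and Tu [5] use a directed expander hierarchy to show that approximately maximum flows can be made short. The exchange step in our construction follows Long, Pettie and Saranurak [20] and the directed version in [14]. Recording lengths by powers of an indeterminate is standard, see [25]. Computing a solution term by term is lifting in the style of Dixon [10], and its acceleration by block Krylov matrices is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [11, 12]. What we add is the use of a hierarchy to bound the *precision* that exact connectivity needs.

## 2 Preliminaries

### 2.1 Conventions and tools

We use a RAM with words of $O(\log m)$ bits. "With high probability" means that the error probability is at most $m^{-c}$, for any constant $c$ fixed in advance. The notation $\tilde O$ hides powers of $\log m$. All algebra is over a prime field $\mathbb F$ whose size is a sufficiently large polynomial in $m$.

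Let $\mathrm{MM}(b,k)$ be the cost of multiplying a $b\times b$ matrix by a $b\times k$ matrix. By [26], $\mathrm{MM}(b,b^{0.321})=O(b^{2+\varepsilon})$ for every $\varepsilon>0$. Cutting the second factor into slices gives $\tau=6.04$. Slicing also shows that $b\times b$ matrices can be multiplied in time $O(b^\omega)$ with $\omega=(\tau+2)/3$. This value of $\omega$ is enough for us.

We use three further results.

**Fact A** [6, 7]. An integral maximum flow in a network with $m$ edges and polynomially bounded integer capacities can be computed in time $m^{1+o(1)}$.

**Fact B** (the cut-matching game [16]). Consider a set of $\nu$ elements, with $\nu$ even. In each round a *cut player* splits the set into two equal halves, and an adversary answers with a perfect matching between the halves. The cut player has a randomized strategy that uses $O(\log^2\nu)$ rounds and $\nu\log^{O(1)}\nu$ time. Against any adversary, the following holds with probability at least $1/2$: every subset $U$ is joined to its complement by at least $\frac12\min(|U|,\nu-|U|)$ matching edges.

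We always play $O(\log m)$ independent games in succession. This takes $\gamma=O(\log^3m)$ rounds, and the conclusion then holds with high probability.

**Fact C** (the inverse formula of [18], computed as in [12]). Let $H$ be a nonsingular block Hankel matrix with $d\times d$ blocks of size $b\times b$. In time $\tilde O(db^\omega)$ one can compute matrices $H_1,\dots,H_4$ of the same format, each block Hankel or block Toeplitz, such that $H^{-1}=H_1H_2-H_3H_4$.

### 2.2 Count variables and the residual graph

We may assume that $U_i$ is at most the number of domains that contain $i$. Fix a solution, and let $o_i$ be its count of the value $i$. We write Régin's residual graph as a multigraph $R$ with nodes $x_1,\dots,x_n$, $y_1,\dots,y_{n'}$ and $s$. Its edges are:

- $(y_i,x_j)$ if $x_j$ is assigned $i$, and $(x_j,y_i)$ for every other $i\in D_j$;
- $U_i-o_i$ copies of $(y_i,s)$ and $o_i-L_i$ copies of $(s,y_i)$.

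The size of $R$ is $O(m)$.

**Lemma 1** *The values of $c_i$ over all solutions are exactly the integers from*
$$\max\bigl(L_i,\;U_i-\lambda_R(y_i,s)\bigr)\quad\text{to}\quad\min\bigl(U_i,\;L_i+\lambda_R(s,y_i)\bigr).$$

**Proof** Call a set of edges *balanced* if it enters every node as often as it leaves it. Since $x_j$ has just one incoming edge, a balanced set contains at most one edge $(x_j,y_i)$ for each $j$. If it contains one, reassign $x_j$ to $i$. The count of $i$ then changes by the number of chosen copies of $(y_i,s)$ minus the number of chosen copies of $(s,y_i)$. So we obtain a solution. Conversely, every solution arises in this way from a balanced set that uses, for each $i$, at most one direction between $s$ and $y_i$.

Suppose that a solution has $c_i=o_i+\delta$ with $\delta\ge0$. Decompose its balanced set into simple cycles. This yields $\delta$ edge-disjoint paths from $s$ to $y_i$ that avoid the $o_i-L_i$ direct edges. Hence $\lambda_R(s,y_i)\ge c_i-L_i$.

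Conversely, let $o_i\le o_i+\delta\le\min(U_i,L_i+\lambda_R(s,y_i))$. A maximum family of edge-disjoint simple paths from $s$ to $y_i$ contains $\delta$ paths that are not direct edges. Closing them with $\delta$ copies of $(y_i,s)$ gives a solution with $c_i=o_i+\delta$. The argument for counts below $o_i$ is symmetric. ∎

**Example:** Let $D_1=\{1\}$, $D_2=D_3=\{1,3\}$, $D_4=\{2,4\}$ and $D_5=\{2,3,4\}$. The table lists the count domains and the connectivities in the residual graph of the assignment $(1,1,3,2,4)$.

| $i$ | $E_i$ | $\lambda_R(y_i,s)$ | $\lambda_R(s,y_i)$ | narrowed $E_i$ |
|---|---|---|---|---|
| 1 | [0,3] | 1 | 3 | [2,3] |
| 2 | [1,2] | 2 | 1 | [1,2] |
| 3 | [0,1] | 1 | 3 | [0,1] |
| 4 | [0,2] | 2 | 1 | [0,1] |

The reduction also works in the other direction.

**Lemma 2** *Single-source edge connectivity reduces in linear time to bound consistency for the count variables of a GCC.*

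**Proof** Let $G$ be a graph with source $u_0$, and delete its loops. The values are the nodes of $G$. For each edge $(u,v)$ create a variable with domain $\{u,v\}$. Let $U_v$ be the total degree of $v$. Let $L_{u_0}=0$, and let $L_v$ be the out-degree of $v$ for $v\ne u_0$.

Assigning every edge to its tail is a solution. Its residual graph is a subdivision of $G$, together with edges into $s$ and one copy of $(s,y_{u_0})$ for each edge leaving $u_0$. So $\lambda_R(s,y_v)=\lambda_G(u_0,v)\le U_v-L_v$ for $v\neq u_0$. By Lemma 1, the largest value of $c_v$ is $L_v+\lambda_G(u_0,v)$. ∎

### 2.3 Normalization of the graph

Let $G$ be a directed graph with node set $V$ and a set $S\subseteq V$ of sources. A *linkage* from $S$ to $Z$ is a family of node-disjoint paths that start in $S$ and end in $Z$. Paths with a single node are allowed. The *rank* $\rho(Z)$ is the largest number of paths in such a linkage.

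In the *rank problem* we are given $G$, $S$ and a list of nonempty query sets, and we want the rank of every query set. The size of an instance is the number of nodes and edges plus the total size of the query sets.

**Lemma 3** *Single-source edge connectivity and single-source node connectivity in a graph of size $m$ reduce, in time $\tilde O(m)$, to rank problems of size $\tilde O(m)$.*

**Proof** For edge connectivity we proceed as in [8]. Create a node for every edge. Replace each original node $v\ne s$ of degree $d$ by a Beneš network [4] with at least $d$ inputs and outputs. This is a directed graph of size $\tilde O(d)$ in which every bijection from the inputs to the outputs is realized by node-disjoint paths. Attach the edges entering $v$ to distinct inputs and the edges leaving $v$ to distinct outputs.

Let $S$ consist of the edges leaving $s$, and let $Z_v$ consist of the edges entering $v$. Edge-disjoint simple paths from $s$ to $v$ give a linkage from $S$ to $Z_v$, and such a linkage gives edge-disjoint walks. So $\rho(Z_v)=\lambda(s,v)$.

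For node connectivity, delete $s$ and let $S$ be its set of out-neighbors. Let $Z_v$ consist of $v$ and its remaining in-neighbors. Stop each path of a linkage at its first node in $Z_v$. A path can then contain $v$ only if it consists of $v$ alone, in which case it represents the edge $(s,v)$. Hence $\rho(Z_v)$ is the maximum number of internally node-disjoint paths from $s$ to $v$. ∎

In a rank problem we may delete loops and parallel edges. We may also replace the edges entering a node $v$ by a binary tree directed towards $v$. A path that enters this tree must continue to $v$, so no rank changes. The size grows by a constant factor.

In Sections 3–5 we therefore consider a rank problem of size $m$ in which $G$ is simple and all in-degrees are at most two. We use integer parameters $k,\sigma\in[1,m]$, and our first goal is to compute $\min(k,\rho(Z))$ for all query sets $Z$.

## 3 Finding the marked nodes

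Let $C\subseteq V$. A *separation* of the induced graph $G[C]$ is a partition $(A,X,B)$ of $C$, possibly with empty parts, such that no edge leads from $A$ to $B$. A set $T\subseteq C$ is *$h$-linked* in $G[C]$ if every separation satisfies
$$\min(|T\cap A|,|T\cap B|)\le 9\gamma\,(|X|+h).$$

The algorithm in Figure 1 is started with $\mathit{Mark}(V)$. A set $C$ is *active* if $\mathit{Mark}(C)$ is called and $|C|>\sigma$. For such a set the algorithm maintains a set $T_C$ whose removal leaves SCCs with at most $|C|/2$ nodes. It uses the cut-matching game to test whether $T_C$ is $h$-linked. When the test fails, it finds a separation that lets it shrink $T_C$.

The test routes matchings in both directions, as in [21], and completes them with fake edges, as in [9].

```
Mark(C):
  if |C| ≤ σ then return
  h ← ⌈|C|/σ⌉;  T_C ← C
test:
  if |T_C| > 2h then
    T' ← T_C, without one node if |T_C| is odd
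    Γ ← empty graph on T';  start the cut player on T'
    for γ rounds do
      (P1,P2) ← the halves chosen by the cut player
      for (P,Q) = (P1,P2), (P2,P1) do
        find a maximum linkage from P to Q in G[C]
        if it has fewer than |P| − h paths then
          find a separation (A,X,B) with
            P ⊆ A ∪ X,  Q ⊆ B ∪ X  and  |X| < |P| − h
          if |A| ≤ |B| then T_C ← X ∪ (T_C ∩ B)
                       else T_C ← X ∪ (T_C ∩ A)
          goto test
        endif
        add to Γ an edge from the start to the end of each path
        complete these edges to a perfect matching from P to Q
          by adding at most h fake edges to Γ
      endfor
      answer the cut player with the matching from P1 to P2
    endfor
  endif
  forall SCCs C' of G[C] − T_C do Mark(C')
```

Figure 1: Algorithm for finding the marked nodes

Let $T$ be the union of the final sets $T_C$. Its nodes are called *marked*.

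**Lemma 4** *The algorithm runs in time $m^{1+o(1)}\sigma$. Every SCC of $G-T$ has at most $\sigma$ nodes, and the sizes of the active sets sum to $O(m\log m)$. With high probability, every final set $T_C$ is $\lceil|C|/\sigma\rceil$-linked in $G[C]$.*

**Proof** The separation requested by the algorithm exists by Menger's theorem, and it can be read off a maximum flow.

We claim that every SCC of $G[C]-T_C$ has at most $|C|/2$ nodes at all times. This is trivial for $T_C=C$. Consider an update with $|A|\le|B|$; the other case is symmetric. A new SCC avoids $X$, so it lies within $A$ or within $B$. In the first case it has at most $|C|/2$ nodes. In the second case it avoids the old $T_C$, so it lies in an old SCC. This proves the claim.

Hence the recursion has depth $O(\log m)$. The sets at one depth are disjoint, which bounds the sum of their sizes. An SCC of $G-T$ that lies in an active set $C$ also lies in one SCC of $G[C]-T_C$. By induction it lies in a set with at most $\sigma$ nodes.

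The update considered above produces a set of size at most $|X|+|T_C|-|P|<|T_C|-h$. So there are at most $\sigma+1$ tests for $C$. Each uses at most $2\gamma$ flows in a network of size $O(|C|)$, and Fact A gives the running time.

Now consider the last test for $C$. If $|T_C|\le2h$, then $T_C$ is clearly $h$-linked. Otherwise all rounds were played, and every node of $\Gamma$ has in-degree and out-degree $\gamma$. So every $U\subseteq T'$ has as many leaving edges as entering edges. By Fact B, with high probability every $U$ has at least $\frac14\min(|U|,|T'\setminus U|)$ leaving edges. A union bound covers all tests.

Take any separation $(A,X,B)$, and let $U=T'\cap A$. An edge of $\Gamma$ that leaves $U$ is either fake or represents a path that meets $X$. There are at most $2\gamma h$ fake edges, and each node of $X$ lies on at most $2\gamma$ paths. Thus
$$\min(|T'\cap A|,|T'\cap B|)\le8\gamma(|X|+h).$$
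The omitted node adds at most one to the left-hand side. ∎

The next lemma shows that a linkage can avoid most of an $h$-linked set without losing a path.

**Lemma 5** *Let $G'$ be a subgraph of $G$ that contains $G[C]$, and let $T_C$ be $h$-linked in $G[C]$. If $G'$ has a linkage of $r\ge1$ paths from $S$ to $Z$, then it has one that visits $O(\gamma(r\log m+h))$ nodes of $T_C$.*

**Proof** Split every node $v$ of $G'$ into an edge $(v^-,v^+)$ of capacity one. Its cost $w_v$ is one if $v\in T_C$ and zero otherwise. Each edge $(u,v)$ of $G'$ becomes an edge $(u^+,v^-)$ of infinite capacity and cost zero.

Take an integral minimum cost flow of value $r$ from $S$ to $Z$, and remove its cycles. It forms a linkage, whose nodes we call *used*. The residual network has no negative cycle, so there are integer potentials $\pi$ such that

- $\pi(v^-)\le\pi(u^+)$ for every edge $(u,v)$, with equality on the linkage;
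- $\pi(v^+)\le\pi(v^-)+w_v$ if $v$ is unused;
- $\pi(v^+)\ge\pi(v^-)+w_v$ if $v$ is used.

In particular, $\pi$ never decreases along a path of the linkage. For an integer $j$ define
$$A_j=\{v\in C:\pi(v^+)\le j\},\qquad X_j=\{v\in C:\pi(v^-)\le j<\pi(v^+)\},$$
and let $B_j$ be the rest of $C$. By the first condition, $(A_j,X_j,B_j)$ is a separation. Put $\nu=|T_C|$ and $\alpha_j=|T_C\cap A_j|$. The sequence $\alpha_j$ is nondecreasing.

Each path contributes at most one node to $X_j$. An unused node $v\in X_j$ belongs to $T_C$ and has $\pi(v^+)=j+1$, by the second condition. Hence $|X_j|\le r+\alpha_{j+1}-\alpha_j$. Since $T_C$ is $h$-linked and $\nu-\alpha_j\le|T_C\cap B_j|+|X_j|$, we get
$$\min(\alpha_j,\nu-\alpha_j)\le10\gamma(|X_j|+h)\le10\gamma\,(r+h+\alpha_{j+1}-\alpha_j).$$

Let $\theta=20\gamma(r+h)$, and call $j$ *central* if $\theta\le\alpha_j\le\nu-\theta$. For a central $j$ the inequality gives
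$$\alpha_{j+1}-\alpha_j\ge\frac{\min(\alpha_j,\nu-\alpha_j)}{20\gamma}.$$
Over the central indices, $\alpha_j$ therefore grows by a factor of at least $1+1/(20\gamma)$ per step until it passes $\nu/2$. After that, $\nu-\alpha_j$ loses at least a $1/(20\gamma)$ fraction per step. So there are $O(\gamma\log m)$ central indices.

We count the used nodes $v\in T_C$ according to $j=\pi(v^+)$. Fewer than $\theta$ nodes of $T_C$ have $\alpha_j<\theta$, and fewer than $\theta$ have $\alpha_{j-1}>\nu-\theta$. For every other node, $j$ is central or is the first index with $\alpha_j>\nu-\theta$. Each index $j$ accounts for at most $r$ used nodes of $T_C$, because these nodes lie in $X_{j-1}$. The total is at most $2\theta+O(r\gamma\log m)$. ∎

**Lemma 6** *Suppose that the conclusions of Lemma 4 hold. There is a bound $\Lambda=O(k(m/\sigma)\log^5m)$, depending only on $k$, $m$ and $\sigma$, with the following property. For every $Z\subseteq V$, some linkage of $\min(k,\rho(Z))$ paths from $S$ to $Z$ visits fewer than $\Lambda$ marked nodes.*

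**Proof** Start with any linkage of this size, which we may assume to be positive. Process the active sets in order of increasing recursion depth. For a set $C$, let $G'$ be the union of $G[C]$ and the current linkage. Replace the linkage by the one from Lemma 5.

This step adds no node outside $C$. A set $C'$ processed earlier is either disjoint from $C$ or satisfies $C\subseteq C'\setminus T_{C'}$. In both cases the number of visited nodes of $T_{C'}$ cannot increase.

Since $|C|>\sigma$, the final linkage visits $O(\gamma k(|C|/\sigma)\log m)$ nodes of each $T_C$. Summing over the active sets proves the lemma. ∎

The linkages of Lemma 6 are used only in the analysis. The algorithm never constructs them.

## 4 Finding the ranks from a truncated power series

We choose two random matrices over $\mathbb F$, independently of $T$. The $V\times V$ matrix $K$ has a random entry $K_{vu}$ for each edge $(u,v)$. The $V\times k$ matrix $W$ has random entries in the rows of $S$. These entries are uniform and independent, and all other entries are zero.

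Write $K=K_0+K_1$, where $K_1$ keeps the rows of the marked nodes and $K_0$ keeps the others. As a polynomial in the random entries, $\det(I-K_0)$ has constant term one. By the Schwartz–Zippel lemma, $I-K_0$ is nonsingular with high probability. We may then define the power series
$$Y(t)=(I-K_0-tK_1)^{-1}W=\sum_{j\ge0}Y_jt^j.$$
Its coefficients satisfy
$$(I-K_0)Y_0=W,\qquad (I-K_0)Y_j=K_1Y_{j-1}\quad(j\ge1).\tag{1}$$
Let $Y[Z]$ denote the rows of $Y(t)$ indexed by $Z$. The *order* of a nonzero series is its smallest exponent with a nonzero coefficient.

The algorithm in Figure 2 computes $Y(t)$ modulo $t^\Lambda$. It then runs Gaussian elimination on each $Y[Z]$ over the ring $\mathbb F[t]/(t^\Lambda)$. An entry of least order is a power of $t$ times a unit, so it divides all other entries and can serve as a pivot.

```
Mark(V);  choose K and W
compute Y_0, ..., Y_(Λ−1) from (1)
forall query sets Z do
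  M ← Y[Z] mod t^Λ;  r ← 0
  while M has a nonzero entry do
    choose a nonzero entry of least order
    clear the rest of its row and column by elementary operations
    delete its row and column;  r ← r + 1
  end
  report r for Z
endfor
```

Figure 2: Algorithm for the ranks up to $k$

**Lemma 7** *With high probability the following holds for every query set $Z$, where $r=\min(k,\rho(Z))$. The matrix $Y[Z]$ has rank $r$ over $\mathbb F(t)$. If $r>0$, one of its $r\times r$ minors has order less than $\Lambda$.*

**Proof** Take $Z'\subseteq Z$ and $J\subseteq\{1,\dots,k\}$ of equal size $q$. Let $W_J$ consist of the columns $J$ of $W$, and let $I_{Z'}$ consist of the rows $Z'$ of the identity matrix. The Schur complement formula gives
$$\Delta:=\det\begin{pmatrix}I-K_0-tK_1&W_J\\ I_{Z'}&0\end{pmatrix}=\pm\det(I-K_0-tK_1)\cdot\det Y[Z',J].$$
The first factor on the right has order zero. So the minor vanishes iff $\Delta$ does, and otherwise the two have the same order.

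Regard the random entries as indeterminates and expand $\Delta$. In a nonzero term, the row of a node $v$ selects its diagonal entry, an edge entering $v$, or an entry of $W_J$. The last choice requires $v\in S$. The column of $v$ is selected by its diagonal entry, by an edge leaving $v$, or by a row of $I_{Z'}$. Hence the term describes $q$ node-disjoint paths from $S$ to $Z'$, labeled by $J$, together with disjoint cycles on other nodes.

Conversely, every such family gives a term. Different terms contain different sets of indeterminates, so they do not cancel.

If $q>\rho(Z)$, there are no terms and the minor vanishes. As $Y[Z]$ has $k$ columns, its rank is at most $r$.

Now let $q=r>0$. Take the linkage of Lemma 6, and let $Z'$ be its set of end nodes. Its term contains $t^e$, where $e<\Lambda$ is the number of its edges that enter marked nodes. So the coefficient of $t^e$ in $\Delta$ is a nonzero polynomial of degree at most $m$ in the random entries. It evaluates to zero with probability at most $m/|\mathbb F|$. A union bound over the at most $m$ query sets completes the proof. ∎

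**Lemma 8** *If the conclusion of Lemma 7 holds, the algorithm in Figure 2 reports $\min(k,\rho(Z))$ for every query set $Z$. The eliminations take total time $\tilde O(mk^2\Lambda)$.*

**Proof** Over $\mathbb F[[t]]$, the Smith normal form of $Y[Z]$ has nonzero entries $t^{e_1},\dots,t^{e_r}$, where $r=\min(k,\rho(Z))$. The sum of the $e_i$ is the least order of an $r\times r$ minor, so every $e_i$ is less than $\Lambda$.

Modulo $t^\Lambda$, the row module $\mathcal M$ of $Y[Z]$ is therefore a direct sum of $r$ nonzero cyclic modules. This gives $\dim_{\mathbb F}\mathcal M/t\mathcal M=r$. The elimination also diagonalizes the matrix by invertible operations, so the same dimension equals the number of pivots.

There are at most $k$ pivots, and each costs $O(|Z|k)$ ring operations. A ring operation, including the inversion of a unit, takes time $\tilde O(\Lambda)$. ∎

## 5 Implementing the algorithm in subquadratic time

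It remains to solve the $\Lambda$ systems in (1). The matrix $K_0$ describes $G$ without the edges that enter marked nodes. By Lemma 4, the SCCs of this graph have at most $\sigma$ nodes. Sort them topologically, and merge consecutive SCCs into $O(m/\sigma)$ groups of at most $2\sigma$ nodes each.

With respect to these groups, $I-K_0$ is block triangular. So one system in (1) costs $O(mk)$ time for substitution, plus one solve with each diagonal block. Multiplying by explicit inverses would cost $\Omega(m\sigma)$ per system, which is at least quadratic over all $\Lambda$ systems. We use the factorization of [11, 12] instead. Its nonsingularity conditions are easy to meet here, because our matrices have random entries.

**Lemma 9** *Let $N=db=O(m)$, and let $\Phi=I-K'$ be an $N\times N$ matrix. Suppose that $K'$ has independent uniform entries in $O(N)$ fixed positions and zeros elsewhere. With high probability, after preprocessing in time $\tilde O(N^2+db^\omega)$, we can multiply $\Phi^{-1}$ by any $N\times k$ matrix in time $\tilde O(dNk+d\cdot\mathrm{MM}(b,k))$.*

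**Proof** Divide the coordinates into $d$ blocks of length $b$. Let $\Pi$ be the permutation matrix that shifts the blocks cyclically by one. Let $E$ consist of the first $b$ columns of the identity matrix. Put $M=\Pi\Phi$ and
$$\mathcal K=\begin{pmatrix}E&ME&\cdots&M^{d-1}E\end{pmatrix},\qquad 
\mathcal K'=\begin{pmatrix}E^{\mathsf T}\\E^{\mathsf T}M\\ \vdots\\E^{\mathsf T}M^{d-1}\end{pmatrix}.$$
For $K'=0$, all of $M$, $\mathcal K$ and $\mathcal K'$ are permutation matrices. So the product of their determinants is a nonzero polynomial of degree $O(N^2)$ in the random entries. With high probability all three are nonsingular.

The matrix $H=\mathcal K'M\mathcal K$ has the block $E^{\mathsf T}M^{i+j+1}E$ in position $(i,j)$, for $0\le i,j<d$. Thus it is a nonsingular block Hankel matrix, and
$$\Phi^{-1}=\mathcal K\,H^{-1}\,\mathcal K'\,\Pi .$$
The matrix $M$ has $O(N)$ nonzero entries. We obtain all blocks of $H$ by multiplying $E$ by $M$ repeatedly, in time $O(dNb)=O(N^2)$. Then we apply Fact C.

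To multiply an $N\times k$ matrix by $\mathcal K'$ we need $d-1$ multiplications by $M$, which take time $O(dNk)$. The same holds for $\mathcal K$, by Horner's rule.

Each of the four factors in Fact C is applied by multiplying a $b\times b$ polynomial matrix by a $b\times k$ polynomial matrix, both of degree $O(d)$. Fast evaluation and interpolation do this in time $\tilde O(d\cdot\mathrm{MM}(b,k))$. ∎

Fix $b\le\sigma$ and let $d=\lceil2\sigma/b\rceil$. Pad each diagonal block of $I-K_0$ with an identity matrix to dimension $db=O(\sigma)$, and apply Lemma 9 to it. If a matrix that should be nonsingular is singular, the algorithm stops and fails. With $\Lambda=\tilde O(km/\sigma)$, the costs are as follows.

| Step | Time |
|---|---|
| marking | $m^{1+o(1)}\sigma$ |
| preprocessing the blocks | $\tilde O(m\sigma+mb^{\omega-1})$ |
| solving (1) | $\tilde O\bigl(\Lambda\cdot\frac mb\,(\sigma k+\mathrm{MM}(b,k))\bigr)$ |
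| elimination | $\tilde O(mk^2\Lambda)$ |

**Theorem 3** *For a rank problem of size $m$, one can compute with high probability*

*(a) the ranks of all query sets in time $m^{2-1/\tau+o(1)}$;*

*(b) the values $\min(k,\rho(Z))$ for all query sets $Z$ in time $k^{4/3}m^{5/3+o(1)}$.*

**Proof** (a) Choose
$$k=\lfloor m^{1/\tau}\rfloor,\qquad \sigma=\lceil m/k\rceil,\qquad b=k^3.$$
Then $b\le\sigma$ and $\Lambda=\tilde O(k^2)$. Marking takes time $m^{2+o(1)}/k$. Since $b^{\omega-1}=k^{\tau-1}\le m/k$, preprocessing takes time $\tilde O(m^2/k)$. Since $\sigma k+\mathrm{MM}(b,k)=O(m)$, solving (1) takes time $\tilde O(k^2m^2/k^3)=\tilde O(m^2/k)$. Elimination takes time $\tilde O(mk^4)$, which is within the same bound because $k^5\le m$.

By Lemma 8, we now know every rank that is less than $k$. Each remaining query set has at least $k$ nodes, so there are at most $m/k$ of them. We compute their ranks by one maximum flow each, in total time $m^{2+o(1)}/k$.

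(b) If $k>m^{1/4}$, one flow per query set is fast enough. Otherwise use schoolbook multiplication, and choose $\sigma=\lceil k^{4/3}m^{2/3}\rceil$ and $b=\lceil\sqrt\sigma\rceil$. The four costs sum to
$$m^{1+o(1)}\sigma+\tilde O\bigl(k^2m^2/\sqrt\sigma+k^3m^2/\sigma\bigr)=k^{4/3}m^{5/3+o(1)}.$$
∎

Theorem 2 follows from Theorem 3 and Lemma 3.

## 6 Narrowing the domains

**Proof of Theorem 1** The propagation algorithm has three steps.

1. Find a solution with a flow computation [24], or report failure if there is none. Construct the residual graph $R$.
2. Compute the SCCs of $R$. Keep $i\in D_j$ iff $x_j$ is assigned $i$ or $x_j$ and $y_i$ lie in the same SCC. This achieves arc consistency for the assignment variables [24].
3. Apply Theorem 2(a) with source $s$ to $R$ and to the reverse of $R$. Narrow each $E_i$ to the interval in Lemma 1.

The first two steps take time $m^{1+o(1)}$, and the third takes time $m^{2-1/\tau+o(1)}$. No solution is removed, so the steps need not be repeated. ∎

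By Lemma 1, every integer between the new bounds of $c_i$ occurs in a solution. So the count variables are in fact arc consistent as well.

The last lemma limits how far the running time can be expected to improve. It is a simple relative of the reductions in [1].

**Lemma 10** *Suppose that bound consistency for the count variables, with arbitrary assignment domains, can be achieved in time $O(m^\beta)$ for some $\beta\ge1$. Then a triangle in an undirected graph with $N$ nodes can be detected in time $O(N^{2\beta})$.*

**Proof** Create a source $s$, and for each node $u$ of the given graph create nodes $u_1,u_2,u_3$ and the edge $(s,u_1)$. For every ordered pair $(u,v)$ of adjacent nodes, add $(u_1,v_2)$ and $(u_2,v_3)$. For every other ordered pair, including $u=v$, add $(u_1,v_3)$.

The non-neighbors of a node $w$ provide $N-\deg(w)$ edge-disjoint paths from $s$ to $w_3$. A larger family exists iff $u_1$ reaches $w_3$ for some neighbor $u$ of $w$. This happens iff $w$ lies in a triangle. The new graph has size $O(N^2)$, and we apply Lemma 2. ∎

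## 7 Conclusion

With arbitrary assignment domains, narrowing the interval domains of the count variables is equivalent, up to one flow, to single-source edge connectivity in unweighted directed graphs. We have given a Monte Carlo algorithm that solves both problems in time $O(m^{1.835})$, or in time $m^{13/7+o(1)}$ with schoolbook matrix multiplication. The result is asymptotic, and we make no claim about its speed in practice.

The best exponent remains open. By Lemma 10, an exponent below $3/2$ would give subcubic triangle detection. Linear time, which Katriel and Thiel achieve for interval domains, would give triangle detection in time $O(N^2)$. We also do not know whether time $O(m^{2-\varepsilon})$ can be achieved deterministically.
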